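\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\heta}{\wh\eta}
\newcommand{\bmix}{\beta_{\rm mix}}

\title{Optimal change-point detection and localisation in panel data\\ under arbitrary cross-sectional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

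\begin{document}
\maketitle

\begin{abstract}
We study multiple change-points in the mean of $n$ series of length $T$, in the model of Cho (2016): each noise series is weakly dependent, and nothing is assumed about their joint law. We propose a multiscale, weighted double CUSUM procedure. For sub-Gaussian partial sums, it recovers all change-points provided that each has, for some $m$, at least $m$ jumps of size at least $d$ with $\Delta d^2\gtrsim\log\{enT/(m\Delta)\}$, where $\Delta$ is the distance to the nearest other change-point. This condition is shown to be necessary for every profile of jump sizes. At fixed confidence, the minimax localisation rate is $d^{-2}+\log^2(n/m)/(\Delta d^4)$. Its second term is specific to unrestricted dependence, and can be removed when the panel is jointly mixing. For error probabilities of order $1/\log n$ or smaller, we also determine the optimal localisation rate of each individual profile. The procedure attains these rates without knowledge of the signal. The upper bounds extend to geometrically strong mixing noise with one additional term, and reduce the required spacing from more than $T^{6/7}$ to the order $\log^3T$.
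\end{abstract}

\section{Introduction}
\label{sec:intro}

The series in a large panel may be linked by common factors, by leads and lags of unknown length, or by nonlinear relations. It is often reasonable to model each series and much harder to model all of them together. We ask how well common structural breaks can be found when only the first is done. The observations are
\begin{equation}
\label{eq:panel}
x_{j,t}=f_{j,t}+\vep_{j,t},\qquad j=1,\ldots,n,\quad t=1,\ldots,T,
\end{equation}
where the vector $(f_{j,t})_{j=1}^n$ changes just after the unknown times $\eta_1<\cdots<\eta_N$ and is otherwise constant. Put $\eta_0=0$, $\eta_{N+1}=T$, and
\[
\Delta_r=\min(\eta_r-\eta_{r-1},\,\eta_{r+1}-\eta_r),\qquad \delta_{j,r}=f_{j,\eta_r+1}-f_{j,\eta_r}.
\]
The \emph{profile} of $\eta_r$ is the vector $\bd_r$ of ordered jump sizes $d_{1,r}\ge\cdots\ge d_{n,r}$, obtained by sorting the $|\delta_{j,r}|$.

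\citet{cho2016} introduced the double CUSUM (DC) statistic for this problem. Her assumption (A1) requires each noise series to be stationary and geometrically strong mixing, with Bernstein-type moments, and places no restriction across series. Her main result, Theorem 3.3, shows that binary segmentation with the DC statistic is consistent when $n$ is polynomial in $T$ and the spacings are at least of order $T^\beta$ with $\beta>6/7$. With $\underline d=\min_rd_{1,r}$, its signal condition requires at least that $\underline d^2T^{7\beta/2-3}/\log^2T\to\infty$. Its bound on the localisation error is at best of order $T^{5(1-\beta)}\underline d^{-2}\log^2T$.

We replace these conditions and bounds by optimal ones. To describe them, suppose that each noise series has sub-Gaussian partial sums at unit scale, and drop the index $r$.
\begin{itemize}
\item At fixed confidence, all change-points are recovered if each satisfies $\Delta d_m^2\gtrsim\log\{enT/(m\Delta)\}$ for some $m$. For every profile, this condition is necessary up to the constant.
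\item Under the same condition, the localisation error is of order at most
\begin{equation}
\label{eq:intro:rate}
\frac1{d_m^2}+\frac{\log^2(n/m)}{\Delta d_m^4},
\end{equation}
and this is the minimax rate. Thus the univariate rate $d_m^{-2}$ requires $\Delta d_m^2\gtrsim\log^2(n/m)$, which can be much more than detection requires.
\item With error probability $\gamma\le1/\log(en)$, the optimal rate for a \emph{given} profile is
\begin{equation}
\label{eq:intro:inst}
\min_m\frac1{d_m^2}\Big[\log\frac1\gamma+\max_{k\ge m}\Big\{\log\frac km-\Delta(d_m-d_k)^2\Big\}\Big],
\end{equation}
up to one constant multiplying the rate and another multiplying $\Delta$. The lower bound holds even if the profile is known. The procedure does not use this knowledge.
\end{itemize}

\subsection{Literature review}
\label{sec:lit}

Most optimality results assume independent coordinates. \citet{eh2019} and \citet{lgs2021} found minimax testing rates for one change-point; the latter paper also treats some Gaussian models with spatial or temporal dependence. \citet{ws2018} estimated multiple change-points by sparse projection. \citet{pcv2023} obtained the optimal condition for recovering multiple change-points in independent Gaussian noise; see also \citet{mgt2024}. \citet{rpr2026} derived sharp error exponents for dating one break in an independent Gaussian panel. In these works the evidence accumulates through $\sum_j\delta_{j,r}^2$. They remain stronger than our results within their own models. Theorem \ref{thm:det} shows that no procedure valid under (A1) can accumulate evidence in this way.

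Methods based on the largest CUSUM, or on thresholded CUSUMs, tolerate strong cross-sectional dependence \citep{cf2015,jirak2015,yc2021,cww2022,btdk2026}. They are the closest competitors in the present model. In the worst case their guarantees need $\Delta d_1^2$ to be at least of order $\log n$, however many series change, and a union bound over series and time points gives localisation errors of order $\log(nT)/d_1^2$. Second-stage refinements remove the logarithm under assumptions on the joint law of the noise vectors \citep{kfjs2021,cww2022}. Sum-type and maximum-type aggregation are combined in \citet{mwf2026}. For one series, optimal conditions and rates are given in \citet{vflr2023}. A term of the form $1/(\Delta\cdot\mbox{jump}^4)$ also appears in the dense problem studied by \citet{wsh2023}, with the squared Frobenius norm of the covariance matrix in the numerator. To our knowledge, neither (\ref{eq:intro:rate}) nor (\ref{eq:intro:inst}) has appeared before, as an upper or a lower bound.

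Several of our tools are borrowed. Averaging ordered CUSUMs is the idea of \citet{cho2016}. Retaining the narrowest significant intervals follows \citet{bcf2019} and \citet{pcv2023}. Refinement on a projected series follows \citet{kfjs2021} and \citet{cww2022}. Averages of exponentials as evidence under arbitrary dependence are studied in \citet{vw2021}, and harmonic corrections for order statistics go back to \citet{hommel1983}. Comparing random weights with fixed ones is a PAC-Bayesian device \citep{catoni2007}, and the stability of exponential weights is familiar from \citet{mt2007}. Our least favourable laws are in the spirit of the maximally dependent variables of \citet{lr1976}.

\subsection{Outline of the paper}

Section \ref{sec:method} defines the statistics. Section \ref{sec:theor} gives the upper bounds, first for one change-point and then for several; the main result is Theorem \ref{thm:main}. Section \ref{sec:opt} gives the lower bounds. Section \ref{sec:conc} lists what remains open, and Section \ref{sec:pf} contains the proofs. All intervals are sets of integers, and ties are broken by any fixed rule. Numerical constants have not been optimised.

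\section{Weighted double CUSUM statistics}
\label{sec:method}

The statistics depend on two error probabilities $\alpha,\gamma\in(0,1/2]$ and on two noise constants $\sigma>0$ and $\kappa\ge0$, whose meaning is given in (C1) below. Define
\[
\psi(k,z)=\sigma\sqrt{kz}+\kappa z^2,\qquad R(d,z)=\frac{\sigma^2z}{d^2}+\frac{\kappa z^2}{d},
\]
with $R(0,z)=\infty$. Up to constants, $R(d,z)$ is the length $k$ at which a drift $kd$ overtakes $\psi(k,z)$.

\paragraph{Detection.}
For $G\in\{1,2,4,\ldots\}$ and a multiple $b$ of $G$ with $G\le b\le T-G$, let
\[
U_j(b,G)=\sum_{t=b+1}^{b+G}x_{j,t}-\sum_{t=b-G+1}^{b}x_{j,t}.
\]
Let $\cD_m(b,G)$ be the average of the $m$ largest values of $|U_j(b,G)|$. Apart from scaling, this is the leading term of Cho's DC statistic with her parameter $\varphi=0$. We use a threshold that depends on both $m$ and $G$:
\[
\pi_{m,G}=2\psi\{2G,4\ell(m,G)\},\qquad \ell(m,G)=\log\frac{enT}{mG\alpha}.
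\]
The interval $[b-G+1,b+G-1]$ is \emph{flagged} if $\cD_m(b,G)>\pi_{m,G}$ for some $m$.

\paragraph{Localisation.}
Suppose that a change-point is sought in $[c-H,c+H]$, for integers $c$ and $H\ge1$. Let $\bar x_j^-$ and $\bar x_j^+$ be the means of the $j$th series over the two \emph{flanks} $(c-3H,c-2H]$ and $(c+2H,c+3H]$. Put
\[
\wh\delta_j=\bar x_j^+-\bar x_j^-,\quad \tau=\frac{6\sigma}{\sqrt H},\quad Y_j=\frac{|\wh\delta_j|}{\tau},\quad u=\log\frac{100}\gamma,\quad v=u+\log\{2\log(en)\}.
\]
Write $Y_{(1)}\ge\cdots\ge Y_{(n)}$ for the ordered values, let $S_m$ index the $m$ largest, and set
\[
\wh K_m=\max_{m\le k\le n}\Big\{\log\frac km-\frac14(Y_{(m)}-Y_{(k)})^2\Big\}\ge0 .
\]
A \emph{candidate} is a pair $(w,z)$, formed by a probability vector $w$ and a cost $z$, of one of two types:
\begin{itemize}
\item \emph{hard}: $w$ is uniform on $S_m$ and $z=\wh K_m+2v$, for $m=1,\ldots,n$;
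\item \emph{soft}: $w_j\propto\exp(\lambda Y_j)$ and $z=2(\lambda^2+u)$, for $\lambda=1,2,\ldots,\lceil\log(en)\rceil$.
\end{itemize}
Its weighted DC statistic is $\wh\theta=\sum_jw_j|\wh\delta_j|$, and it is \emph{admissible} if $\wh\theta\ge6\tau\sqrt z$. One admissible candidate is selected by one of the following rules.
\begin{itemize}
\item[(S1)] Minimise $R(\wh\theta,z)$. This is the default rule.
\item[(S2)] Maximise $\wh\theta$. This rule is meant for jointly mixing panels.
\end{itemize}
With the selected weights, the estimator is
\begin{equation}
\label{eq:est}
\heta(c,H)=\mathop{\arg\min}_{c-H\le b\le c+H}\sum_{t=c-H+1}^by_t,\qquad
y_t=\sum_{j=1}^nw_j\,{\rm sign}(\wh\delta_j)\Big(x_{j,t}-\frac{\bar x_j^-+\bar x_j^+}2\Big).
\end{equation}
If no candidate is admissible, we put $\heta(c,H)=c$.

The cost is needed because sample splitting gives no protection in this model. The noise of one series on the flanks may determine the noise of another near the change-point. The selection may therefore favour exactly those series that are misleading about the location. The quantity $\wh K_m$ measures how many series compete for the first $m$ places, and hence how large this effect can be.

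\section{Consistency of the weighted double CUSUM statistics}
\label{sec:theor}

\subsection{Single change-point localisation}

Our assumption on the noise concerns one series at a time.
\begin{itemize}
\item[(C1)] For every $j$, every interval $I\subset[1,T]$ and every $z>0$,
\[
\pr\Big\{\max_{J\subset I}\Big|\sum_{t\in J}\vep_{j,t}\Big|>\psi(|I|,z)\Big\}\le2e^{-2z},
\]
where the maximum is over subintervals $J$.
\end{itemize}
Assumption (A1) of \citet{cho2016} implies (C1), with $\sigma$ and $\kappa$ depending only on the constants in (A1); see Lemma \ref{lem:mix}. If each series is standard Gaussian white noise, Doob's inequality gives (C1) with $\sigma=4$ and $\kappa=0$.

For a nonzero profile $\bd=(d_1,\ldots,d_n)$ and $A>0$, define
\begin{align*}
K_m(A)&=\max_{m\le k\le n}\Big\{\log\frac km-A(d_m-d_k)^2\Big\},\\
B_m(A)&=\min\Big\{K_m(A)+\log\log(en),\ \frac{\log^2(n/m)}{Ad_m^2}\Big\},\\
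\rho(\bd,A,\gamma)&=\min_{m:\,d_m>0}R\{d_m,\ \log(1/\gamma)+B_m(A)\}.
\end{align*}
All three are non-increasing in $A$, and $0\le K_m(A)\le\log(n/m)$. For example, if exactly $m$ series change and $Ad_m^2\ge\log(n/m)$, then $K_m(A)=0$.

Let $\bmix(k)$ be the absolute regularity coefficient of the \emph{vector} noise sequence. It is the largest, over $t$, total variation distance between the joint law of the vectors up to time $t$ and those from time $t+k$ on, and the product of the two marginal laws. It enters only the statements about (S2).

\begin{thm}
\label{thm:single}
Assume (C1). Let $c$ and $H$ be non-random, with $(c-3H,c+3H]\subset[1,T]$ and $H\ge4(\kappa/\sigma)^2(v+\log n)^3$. Suppose that the signal on this interval has exactly one change-point $\eta$, with profile $\bd$ and $|\eta-c|\le H$. The following hold for an absolute constant $C_1$.
\begin{itemize}
\item[(a)] Under rule (S1),
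\[
\pr\big\{|\heta(c,H)-\eta|>C_1\rho\big(\bd,H/(288\sigma^2),\gamma\big)\big\}\le\gamma/4 .
\]
\item[(b)] Under rule (S2), for any $m$ with $Hd_m^2\ge C_1\sigma^2\log\{n/(m\gamma)\}$,
\[
\pr\big\{|\heta(c,H)-\eta|>C_1R\big(d_m,\log(1/\gamma)\big)\big\}\le\gamma/4+2\bmix(H).
\]
\end{itemize}
\end{thm}

\subsection{Multiscale segmentation for multiple change-point detection}

\begin{description}
\item[The multiscale double CUSUM algorithm]
\item[Step 1] Go through the flagged intervals in order of increasing $G$. Accept an interval if it is disjoint from all those already accepted.
\item[Step 2] Let $\wt\eta_1<\cdots<\wt\eta_{\wh N}$ be the centres of the accepted intervals. Put $\wt\eta_0=0$, $\wt\eta_{\wh N+1}=T$ and $\wt\Delta_r=\min(\wt\eta_r-\wt\eta_{r-1},\wt\eta_{r+1}-\wt\eta_r)$.
\item[Step 3] If $\wt\Delta_r<8$, put $\heta_r=\wt\eta_r$. Otherwise let $H_r$ be the largest power of two not exceeding $\wt\Delta_r/8$, let $c_r$ be the multiple of $H_r$ nearest to $\wt\eta_r$, and put $\heta_r=\heta(c_r,H_r)$.
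\end{description}
A direct implementation takes $O\{nT\log(en)+n^2\wh N\}$ operations. We impose two conditions on the signal, where $C_0$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(C2)] For each $r$ there is an $m$, which may depend on $r$, such that $\Delta_r\ge C_0R\{d_{m,r},\ell(m,\Delta_r)\}$.
\item[(C3)] For each $r$, $\Delta_r\ge C_0(\kappa/\sigma)^2\log^3(en/\gamma)$.
\end{itemize}
When $\kappa=0$, (C3) is void and (C2) reads $\Delta_rd_{m,r}^2\ge C_0\sigma^2\log\{enT/(m\Delta_r\alpha)\}$.

\begin{thm}
\label{thm:main}
Assume (C1)--(C3), with any $n$, $T$ and $N\ge0$. There is an event $\cE$ with $\pr(\cE)\ge1-\alpha$ such that the following hold.
\begin{itemize}
\item[(a)] On $\cE$, we have $\wh N=N$ and $|\heta_r-\eta_r|\le\Delta_r/3$ for all $r$.
\item[(b)] Under rule (S1), for each $r$,
\[
\pr\Big(\cE\cap\big\{|\heta_r-\eta_r|>C_1\rho\big(\bd_r,\Delta_r/(5000\sigma^2),\gamma\big)\big\}\Big)\le\gamma .
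\]
\item[(c)] Under rule (S2), for each $r$ and any $m$ with $\Delta_rd_{m,r}^2\ge C_0\sigma^2\log\{n/(m\gamma)\}$,
\[
\pr\Big(\cE\cap\big\{|\heta_r-\eta_r|>C_1R\big(d_{m,r},\log(1/\gamma)\big)\big\}\Big)\le\gamma+8\bmix(\lceil\Delta_r/17\rceil).
\]
\end{itemize}
\end{thm}

For simultaneous bounds, run Step 3 with $\gamma=\alpha/\wh N$. On $\cE$ this is the same as using $\gamma=\alpha/N$. The bounds in (b) then hold for all $r$ together, with probability at least $1-2\alpha$.

\begin{rem}[Comparison with Theorem 3.3 of \citealp{cho2016}]
Assume (A1), let $n$ be at most polynomial in $T$, and let $1/T\le\alpha\le1/2$. Taking $m=1$, we see that (C2) and (C3) hold for large $T$, with $\gamma=\alpha/N$, as soon as
\[
\min_r\Delta_r/\log^3T\to\infty\quad\mbox{and}\quad\min_r\Delta_rd_{1,r}^2/\log T\to\infty .
\]
With probability at least $1-2\alpha$ we then have $\wh N=N$ and, for an absolute constant $C$,
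\begin{equation}
\label{eq:compare}
|\heta_r-\eta_r|\le C\,R\Big(d_{1,r},\ \log\frac N\alpha+\frac{\sigma^2\log^2n}{\Delta_rd_{1,r}^2}\Big)\quad\mbox{for all }r .
\end{equation}
Cho's conditions (B1) and (B2) imply both limits, and also that $\min_r\Delta_rd_{1,r}^2/\log^2T\to\infty$, so that the last fraction in (\ref{eq:compare}) vanishes. Her condition (A3) bounds the jumps, and (\ref{eq:compare}) is then $O\{d_{1,r}^{-2}\log^2(N/\alpha)\}$ with $N=O(T^{1-\beta})$. For $\alpha=1/\log T$, this is of smaller order than her bound for every $\beta\in(6/7,1]$. Unlike the range of thresholds in her theorem, our thresholds do not involve the signal.
\end{rem}

\begin{rem}[Comparison with the largest CUSUM]
Let $\kappa=0$, and fix $\sigma$, $\alpha$ and $\gamma$. If $\Delta_r\asymp T$ and a fixed fraction of the series jump by at least $d$, then (C2) asks that $\Delta_rd^2$ exceed a constant, in place of $\log n$, and the error is $O(d^{-2})$. For an arbitrary profile, the choice $m=1$ replaces the factor $\log(nT)$ in the localisation bound by $1+\log^2n/(\Delta_rd_{1,r}^2)$.
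\end{rem}

\section{Optimality}
\label{sec:opt}

Let $\cG$ be the set of all laws of $(\vep_{j,t})$ under which each series is standard Gaussian white noise. Every such law satisfies (A1) of \citet{cho2016}, and satisfies (C1) with $\sigma=4$ and $\kappa=0$. The first result shows that (C2) is necessary, profile by profile.

\begin{thm}
\label{thm:det}
Let $\Delta\le T/3$ be a positive integer and let $\bd$ be a nonzero profile with
\begin{equation}
\label{eq:undet}
\Delta d_m^2\le\tfrac12\ell(m,\Delta)\quad\mbox{for all }m .
\end{equation}
Consider any test that rejects with probability at most $\alpha$ when $f\equiv0$, for every noise law in $\cG$. Its power is at most $0.3+19\sqrt\alpha$ for some noise law in $\cG$ and some signal with two change-points, both having profile $\bd$ and $\Delta_r=\Delta$.
\end{thm}

For localisation, put
\[
\rho_*(\bd,\Delta,\gamma)=\min_{m:\,d_m>0}\frac{\log(1/\gamma)+K_m(2\Delta)}{d_m^2}.
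\]

\begin{thm}
\label{thm:loc}
Let $\bd$ be a nonzero profile and $\gamma\le1/250$. Let $\Delta$, $M$ and $h$ be positive integers with $T\ge(3M+1)\Delta$ and $h\le\min\{\Delta,\rho_*(\bd,\Delta,\gamma)/4\}$. Consider any estimator $(\heta_1,\ldots,\heta_{2M})$, which may depend on all these quantities. There are a noise law in $\cG$ and a signal with $2M$ change-points, each having profile $\bd$ and $\Delta\le\Delta_r\le2\Delta$, for which
\[
\pr\Big(\max_{1\le i\le M}|\heta_{2i}-\eta_{2i}|\ge h/2\Big)>1-(1-\gamma)^M .
\]
\end{thm}

If $\gamma\le1/\log(en)$, then $B_m\le K_m+\log(1/\gamma)$. Over $\cG$, the bound in Theorem \ref{thm:main}(b) is then at most $C\rho_*(\bd_r,\Delta_r/C,\gamma)$ for an absolute constant $C$. Together with Theorem \ref{thm:loc} for $M=1$, this is the precise meaning of (\ref{eq:intro:inst}). Taking $\gamma=\alpha/M$ shows that the term $\log N$ in the simultaneous bounds is also needed. In the worst case over profiles, the restriction $\gamma\le1/\log(en)$ can be dropped.

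\begin{cor}
\label{cor:minimax}
There is an absolute constant $C_2$ with the following property. Let $T\ge4\Delta$, $\gamma\le1/250$ and $\Delta d^2\ge C_2\log\{enT/(m\Delta\gamma)\}$, and suppose that
\[
\epsilon=\frac{\log(1/\gamma)}{d^2}+\frac{\log^2(n/m)}{\Delta d^4}\ge32 .
\]
Consider all noise laws in $\cG$ and all signals with $\Delta_r\ge\Delta$ and $d_{m,r}\ge d$ for every $r$.
\begin{itemize}
\item[(a)] The algorithm with rule (S1), and with both error probabilities set to $\gamma/2$, satisfies $\pr(\wh N=N,\ |\heta_r-\eta_r|\le C_2\epsilon)\ge1-\gamma$ for each $r$, throughout this class.
\item[(b)] Every estimator, even one given $N$, has $\pr(|\heta_r-\eta_r|\ge\epsilon/128)>\gamma$ for some member of the class and some $r$.
\end{itemize}
\end{cor}

\begin{rem}[Noise vectors that are independent over time]
The least favourable laws behind Theorems \ref{thm:det} and \ref{thm:loc} need not be jointly stationary or jointly mixing. If the noise vectors are independent over time, Theorem \ref{thm:main}(c) removes the second term of $\epsilon$. The two models therefore have different localisation rates.

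The worst-case detection condition does not change. Split the series into $\lfloor n/m\rfloor$ groups of size $m$ and a remainder, with identical Gaussian white noise within a group and independence between groups. Add $d$ to one group on one block of $\Delta$ time points, chosen uniformly from $M'=\lfloor n/m\rfloor(\lfloor T/\Delta\rfloor-2)\ge nT/(8m\Delta)$ disjoint possibilities. The likelihood ratio has second moment $1+(e^{\Delta d^2}-1)/M'$. If $\Delta d^2\le\ell(m,\Delta)/2$, the Cauchy--Schwarz inequality bounds the average power of a level-$\alpha$ test by $(\alpha+\sqrt{8e\alpha})^{1/2}$. If the group is known, the problem is univariate, and the first term of $\epsilon$ cannot be improved \citep{vflr2023}.
\end{rem}

\section{Conclusions}
\label{sec:conc}

With no restriction on cross-sectional dependence, pooling $m$ changing series reduces the price of the dimension in detection from $\log n$ to $\log(n/m)$, and no further. Localisation is governed by the number of series whose jumps are hard to distinguish from the largest ones. Three questions remain.
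\begin{itemize}
\item For $\kappa>0$ the upper bounds contain the term $\kappa z^2/d$. They match the Gaussian lower bounds when $\kappa zd\lesssim\sigma^2$ at the relevant $(d,z)$, that is, for jumps that are small by a logarithmic factor. We do not claim that this term, or (C3), is sharp.
\item At fixed confidence the minimax rate is determined, but the bounds for an individual profile may differ by the term $\log\log(en)$ added to $K_m$.
\item The procedure needs upper bounds on $\sigma$ and $\kappa$, and its constants are conservative. A data-driven calibration would be needed in applications.
\end{itemize}

\section{Proofs}
\label{sec:pf}

\subsection{Preliminary results}

\begin{lem}
\label{lem:mix}
Suppose that each $(\vep_{j,t})_t$ is stationary and centred, that $\E\vep_{j,t}^k\le C_\vep^{k-2}k!\,\E\vep_{j,t}^2<\infty$ for $k\ge3$, and that its strong mixing coefficient at lag $k$ is at most $C_\alpha\mu^k$, with $\mu<1$. Then (C1) holds with $\sigma=\kappa$ depending only on $C_\vep$, $C_\alpha$ and $\mu$.
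\end{lem}
\begin{proof}
The case $k=4$ and Jensen's inequality give $\E\vep_{j,t}^2\le24C_\vep^2$. Summing the even moments gives $\E\cosh\{\vep_{j,t}/(2C_\vep)\}\le6$, so the tails are uniformly exponential. Strong mixing coefficients never exceed $1/4$, so here they are at most $e^{-ak}$ for some $a>0$.

We use Theorem 1 and Remarks 1--3 of \citet{mpr2011}, with both exponents equal to one. For a centred sequence with such tails and mixing coefficients, they give a constant $C$, depending only on the tail and mixing constants, such that
\[
\pr\Big(\max_{i\le k}\Big|\sum_{t=1}^i\vep_{j,t}\Big|\ge x\Big)\le4k\,e^{-\sqrt x/C}+2e^{-x^2/(Ck)},\qquad k\ge1,\ x\ge C .
\]
A sum over a subinterval is a difference of two partial sums, so we take $x=\psi(k,z)/2$. Since (C1) is trivial for $z\le1/3$, assume $z>1/3$. With $\kappa=\sigma$ we have $x^2\ge\sigma^2kz/4$ and $\sqrt x\ge\sqrt\sigma(k^{1/4}+z)/4$. For $\sigma$ large enough, $x\ge C$ and each of the two terms is at most $e^{-2z}$.
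\end{proof}

For an interval $I$, let $W_j(I)$ be the smallest $z\ge0$ with $\max_{J\subset I}|\sum_{t\in J}\vep_{j,t}|\le\psi(|I|,z)$, and put $W_j(\emptyset)=0$. By (C1),
\begin{equation}
\label{eq:moment}
\E e^{W_j(I)}\le1+\int_0^\infty e^z\cdot2e^{-2z}\,dz=3 .
\end{equation}
Except in the analysis of (S2), this is the only property of the noise used in the upper bounds.

\begin{lem}
\label{lem:avg}
Let $w$ be a probability vector, let $W_j\ge0$, and suppose that $\sum_jw_je^{W_j/2}\le e^z$ with $z\ge1$. Then $\sum_jw_j\sqrt{W_j}\le\sqrt{2z}$, and $\sum_jw_j\psi(k,W_j)\le\psi(k,4z)$ for all $k$.
\end{lem}
\begin{proof}
The first claim is Jensen's inequality. Since $y^2\le4e^{y/2}$ for $y\ge0$, we have $\sum_jw_j(W_j-2z)_+^2\le4$. Minkowski's inequality gives $(\sum_jw_jW_j^2)^{1/2}\le2z+2\le4z$, and the second claim follows.
\end{proof}

\begin{lem}
\label{lem:ext}
Let $Q$ be a measure on a product of $n$ spaces whose marginals satisfy $Q_j\le P_j$, where the $P_j$ are probability measures. Then there is a probability measure $P\ge Q$ with marginals $P_1,\ldots,P_n$.
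\end{lem}
\begin{proof}
Let $q\le1$ be the mass of $Q$. If $q=1$, take $P=Q$. Otherwise take $P=Q+(1-q)\bigotimes_j\{(P_j-Q_j)/(1-q)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

Label the series so that their jumps satisfy $|\delta_j|=d_j$. Put $a_j=d_j/\tau$ and $A=1/(8\tau^2)=H/(288\sigma^2)$, and write $K_m=K_m(A)$. Fix a non-random index $m$ and a non-random real $h>0$, both to be chosen later, and let $L=\log(n/m)$. For $i\ge1$ let
\[
I_i=\big(\eta-\lfloor2^ih\rfloor,\ \eta+\lfloor2^ih\rfloor\big]\cap(c-H,c+H],
\]
and define
\[
V_j=W_j\big((c-3H,c+3H]\big),\qquad V_j'=\log\sum_{i\ge1}2^{-i}e^{W_j(I_i)},\qquad Z_j=\max(V_j,V_j').
\]
By (\ref{eq:moment}), $\E e^{V_j'}\le3$ and $\E e^{Z_j}\le6$. Let $p^\lambda$ be the non-random probability vector with $p_j^\lambda\propto e^{\lambda a_j}$. Let $\cF$ be the event on which
\begin{equation}
\label{eq:F}
\sum_{j=1}^n\frac{e^{Z_j}}j\le\frac{e^v}2,\qquad
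\frac1m\sum_{j=1}^me^{Z_j}\le e^u,\qquad
\sum_{j=1}^np_j^\lambda e^{Z_j}\le\lambda^2e^u\quad(\lambda=1,2,\ldots).
\end{equation}
Since $\sum_{j\le n}1/j\le\log(en)$, Markov's inequality gives $\pr(\cF^c)\le6e^{-u}(2+\sum_\lambda\lambda^{-2})\le22e^{-u}$.

On $\cF$ we have $V_j\le v+\log n$, so $\kappa V_j^{3/2}\le\sigma\sqrt H/2$ by the condition on $H$. The noise in each flank mean is therefore bounded in absolute value by
\begin{equation}
\label{eq:flank}
\psi(6H,V_j)/H\le3\sigma\sqrt{V_j/H}\le\tau\sqrt{Z_j}/2 .
\end{equation}
In particular $|Y_j-a_j|\le\sqrt{Z_j}$. The first bound in (\ref{eq:F}) gives $\sum_{j\le k}e^{Z_j}\le ke^v/2$, so at least $\lceil k/2\rceil$ of the indices $j\le k$ have $Z_j\le v$. Hence
\begin{equation}
\label{eq:order}
Y_{(\lceil k/2\rceil)}\ge a_k-\sqrt v\qquad\mbox{for all }k .
\end{equation}

The next lemma shows that the cost of each candidate covers the effect of selection.

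\begin{lem}
\label{lem:cost}
On $\cF$, every candidate satisfies $\sum_jw_je^{Z_j/2}\le e^z$.
\end{lem}
\begin{proof}
Consider the hard candidate supported on $S_q$. Let $j\in S_q$ and $k=\lceil j/2\rceil$. If $k\ge q$, then (\ref{eq:order}) gives
\[
0\le Y_{(q)}-Y_{(k)}\le Y_j-a_j+\sqrt v\le\sqrt{Z_j}+\sqrt v .
\]
By the definition of $\wh K_q$, it follows that $\log\{j/(2q)\}\le\wh K_q+(Z_j+v)/2$. This also holds if $k<q$, because the left side is then negative. Thus $1/q\le(2/j)\exp\{\wh K_q+(Z_j+v)/2\}$ for every $j\in S_q$, and
\[
\frac1q\sum_{j\in S_q}e^{Z_j/2}\le2e^{\wh K_q+v/2}\sum_{j=1}^n\frac{e^{Z_j}}j\le e^{\wh K_q+3v/2}.
\]

Now consider the soft candidate with parameter $\lambda$, and put $u_\lambda=u+2\log\lambda$. Jensen's inequality and (\ref{eq:F}) give $\sum_kp_k^\lambda\sqrt{Z_k}\le\sqrt{u_\lambda}$, and then $\sum_kp_k^\lambda e^{-\lambda\sqrt{Z_k}}\ge e^{-\lambda\sqrt{u_\lambda}}$. Therefore
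\[
w_j\le\frac{p_j^\lambda e^{\lambda\sqrt{Z_j}}}{\sum_kp_k^\lambda e^{-\lambda\sqrt{Z_k}}}\le p_j^\lambda\exp\Big(\lambda^2+\frac{Z_j+u_\lambda}2\Big).
\]
Hence $\sum_jw_je^{Z_j/2}\le\exp(\lambda^2+3u_\lambda/2)\le\exp(2\lambda^2+2u)$, since $3\log\lambda\le\lambda^2$.
\end{proof}

\begin{lem}
\label{lem:good}
On $\cF$ the following hold.
\begin{itemize}
\item[(i)] The hard candidate supported on $S_{\lceil m/2\rceil}$ has $\wh\theta/\tau\ge a_m-\sqrt v$ and $z\le K_m+4v$.
\item[(ii)] The soft candidate with parameter $\lambda$ has $\wh\theta/\tau\ge a_m-\sqrt u-L/\lambda$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $q=\lceil m/2\rceil$. The bound on $\wh\theta$ follows from (\ref{eq:order}). Fix $k\ge q$ and write $D=Y_{(q)}-Y_{(k)}$. By the first bound in (\ref{eq:F}), some $j\in S_k$ satisfies $e^{Z_j}/j\le e^v/(2k)$. For this $j$,
\[
\log\frac kq\le\log\frac{2k}m\le\log\frac jm+v-Z_j\le K_m+\frac18(a_m-a_j)_+^2+v-Z_j .
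\]
The last step is the definition of $K_m$ if $j\ge m$, and is trivial otherwise. Moreover $a_m\le Y_{(q)}+\sqrt v$ and $a_j\ge Y_{(k)}-\sqrt{Z_j}$, so
\[
(a_m-a_j)_+^2\le(D+\sqrt v+\sqrt{Z_j})^2\le2D^2+4v+4Z_j .
\]
Thus $\log(k/q)-D^2/4\le K_m+3v/2$. Maximising over $k$ gives $\wh K_q\le K_m+3v/2$.

(ii) The entropy of $w$ is at most $\log n$, which gives the first inequality in
\[
\lambda\sum_jw_jY_j\ge\log\Big(\frac1n\sum_{j=1}^ne^{\lambda Y_j}\Big)\ge-L+\frac\lambda m\sum_{j=1}^mY_j\ge-L+\lambda(a_m-\sqrt u).
\]
The other two follow from Jensen's inequality and the second bound in (\ref{eq:F}).
\end{proof}

\begin{lem}
\label{lem:local}
On $\cF$, let $(w,z)$ be an admissible candidate. Suppose that $\sum_jw_je^{V_j'/2}\le e^{z'}$ for some $z'\ge1$, and that $h\ge4608R(\wh\theta,z')$. Then the minimiser $\heta$ in (\ref{eq:est}), computed with $w$, satisfies $|\heta-\eta|\le h$.
\end{lem}
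\begin{proof}
Let $s_j={\rm sign}(\wh\delta_j)$, $\theta=\sum_jw_js_j\delta_j$ and $\xi_t=\sum_jw_js_j\vep_{j,t}$. Then $y_t=\pm\theta/2-\bar e+\xi_t$, with the plus sign exactly when $t>\eta$. Here $\bar e$ is the noise in $\sum_jw_js_j(\bar x_j^-+\bar x_j^+)/2$. By (\ref{eq:flank}) and Lemmas \ref{lem:avg} and \ref{lem:cost}, we have $\theta\ge\wh\theta-\tau\sqrt{2z}$ and $|\bar e|\le\tau\sqrt{2z}/2$. Admissibility now gives
\[
\theta/2-|\bar e|\ge\wh\theta/2-\tau\sqrt{2z}\ge\wh\theta/4 .
\]

Suppose that $k=|\heta-\eta|>h$, and take $i\ge1$ with $2^{i-1}h<k\le2^ih$. Let $J=(\min(\eta,\heta),\max(\eta,\heta)]$. Then $J\subset I_i$ and $|I_i|\le4k$. The criterion in (\ref{eq:est}) is no larger at $\heta$ than at $\eta$, so $|\sum_{t\in J}\xi_t|\ge k\wh\theta/4$. On the other hand, $\sum_jw_je^{W_j(I_i)/2}\le2^{i/2}e^{z'}\le e^{2iz'}$. Lemma \ref{lem:avg} yields
\[
k\wh\theta/4\le\psi(4k,8iz')=\sigma\sqrt{32kiz'}+64\kappa i^2z'^2 .
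\]
One of the last two terms is at least $k\wh\theta/8$, whence $k\le2048\,i^2R(\wh\theta,z')$. Since $i^2/2^{i-1}\le9/4$, we obtain $h<4608R(\wh\theta,z')$, a contradiction.
\end{proof}

\paragraph{Proof of part (a).}
Let $m$ attain the minimum in $\rho=\rho(\bd,A,\gamma)$, and put $z_*=u+B_m(A)$. As $u\le8\log(1/\gamma)$, we have $R(d_m,z_*)\le64\rho$. Choose $h=4608\cdot128\,R(d_m,z_*)$. It suffices to show that $|\heta-\eta|\le h$ on $\cF$, because $\pr(\cF^c)\le22e^{-u}\le\gamma/4$.

If $a_m^2<1152z_*$, then $|\heta-\eta|\le2H<82944\,\sigma^2z_*/d_m^2\le h$. Assume therefore that $a_m^2\ge1152z_*$. We claim that on $\cF$ some candidate has
\begin{equation}
\label{eq:oracle}
\wh\theta\ge d_m/2\qquad\mbox{and}\qquad z\le8z_* .
\end{equation}
If $B_m(A)=K_m+\log\log(en)$, take the candidate of Lemma \ref{lem:good}(i). Here $K_m+4v\le8z_*$ and $\sqrt v\le a_m/2$. Otherwise $B_m(A)=8L^2/a_m^2$, and we take the soft candidate with $\lambda=\max(1,\lceil4L/a_m\rceil)$. This value is allowed because $a_m\ge4$. Then $\sqrt u+L/\lambda\le a_m/2$ and $z\le2u+4+64L^2/a_m^2\le8z_*$. This proves (\ref{eq:oracle}).

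A candidate satisfying (\ref{eq:oracle}) is admissible, since $a_m/2\ge6\sqrt{8z_*}$. The candidate selected by (S1) therefore has
\[
R(\wh\theta,z)\le R(d_m/2,8z_*)\le128R(d_m,z_*).
\]
By Lemma \ref{lem:cost}, we may apply Lemma \ref{lem:local} to it with $z'=z$. \hfill$\square$

\paragraph{Proof of part (b).}
Take $m$ as in the statement and $h=4608R(d_m/2,u)$. For $C_1$ large enough, $a_m^2\ge576(L+u)$ and $h\le C_1R\{d_m,\log(1/\gamma)\}$. On $\cF$, the soft candidate with $\lambda=\max(1,\lceil\sqrt L\rceil)$ has $z\le4(L+u)$ and
\[
\wh\theta/\tau\ge a_m-\sqrt u-\sqrt L\ge a_m/2\ge6\sqrt z .
\]
It is thus admissible, and the candidate selected by (S2) has $\wh\theta\ge d_m/2$.

Let $w$ be the selected weights, taken to be uniform if no candidate is admissible. They are a function of the two flanks, while the $V_j'$ are functions of the noise on $(c-H,c+H]$. The joint law of these three blocks is within $2\bmix(H)$, in total variation, of the product of their laws. Under the product law, $\E\sum_jw_je^{V_j'}\le3$. Hence $\sum_jw_je^{V_j'}\le e^u$ outside an event of probability at most $3e^{-u}+2\bmix(H)$. Lemma \ref{lem:local} with $z'=u$ completes the proof, since $25e^{-u}=\gamma/4$. \hfill$\square$

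\subsection{Proof of Theorem \ref{thm:main}}

Let $\cE$ be the event that, for every pair $(b,G)$ used in Section \ref{sec:method},
\[
\frac1n\sum_{j=1}^n\exp\big\{W_j\big((b-G,b+G]\big)\big\}\le\frac{3T^2}{G^2\alpha}.
\]
There are at most $T/G$ values of $b$ for each $G$, and $G\le T/2$ is a power of two. By (\ref{eq:moment}), $\pr(\cE^c)\le\alpha\sum_GG/T\le\alpha$. We work on $\cE$.

Fix $(b,G)$ and a set $S$ of $m$ series, and write $W_j$ for $W_j((b-G,b+G])$. By the Cauchy--Schwarz inequality,
\[
\frac1m\sum_{j\in S}e^{W_j/2}\le\Big(\frac{3nT^2}{mG^2\alpha}\Big)^{1/2}\le e^{\ell(m,G)} .
\]
The noise part $U_j^\vep$ of $U_j(b,G)$ satisfies $|U_j^\vep|\le2\psi(2G,W_j)$. Lemma \ref{lem:avg} gives
\begin{equation}
\label{eq:null}
\frac1m\sum_{j\in S}|U_j^\vep|\le\pi_{m,G}\qquad\mbox{for all }m\mbox{ and all }S\mbox{ with }|S|=m .
\end{equation}
Consequently every flagged interval contains a change-point.

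Next fix $r$, and take $m$ from (C2). Let $G$ be the largest power of two not exceeding $1+\Delta_r/64$, and let $b$ be the multiple of $G$ nearest to $\eta_r$. Then $|b-\eta_r|\le\lfloor G/2\rfloor$ and $(b-G,b+G]\subset(\eta_{r-1},\eta_{r+1}]$. The signal part of $U_j(b,G)$ is $(G-|b-\eta_r|)\delta_{j,r}$. Applying (\ref{eq:null}) to the $m$ series with the largest jumps, we get
\[
\cD_m(b,G)\ge Gd_{m,r}/2-\pi_{m,G}.
\]
The right side exceeds $\pi_{m,G}$ if $G>2048R\{d_{m,r},\ell(m,G)\}$. This follows from (C2) for $C_0$ large enough, because $G>\Delta_r/128$ and hence $\ell(m,G)\le6\ell(m,\Delta_r)$. So $J=[b-G+1,b+G-1]$ is flagged, and it contains $\eta_r$.

By Step 1, $J$ meets an accepted interval $J_r$ that is no longer than $J$; possibly $J_r=J$. Every point of $J_r$ is within $4(G-1)\le\Delta_r/16$ of $\eta_r$. As $J_r$ contains a change-point, it contains $\eta_r$ and no other. The intervals $J_1,\ldots,J_N$ are thus distinct. Any further accepted interval would contain a change-point and would meet one of them, which is impossible. Therefore
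\[
\wh N=N\qquad\mbox{and}\qquad|\wt\eta_r-\eta_r|\le\Delta_r/64\quad\mbox{for all }r .
\]

Each gap between neighbouring change-points is then estimated with relative error at most $1/32$, so $|\wt\Delta_r/\Delta_r-1|\le1/32$. If $\wt\Delta_r<8$, then $\Delta_r<64$ and $\heta_r=\eta_r$. Otherwise
\begin{equation}
\label{eq:pairs}
\Delta_r/17<H_r<\Delta_r/7\qquad\mbox{and}\qquad|c_r-\eta_r|\le H_r/2+\Delta_r/64<H_r .
\end{equation}
In particular $|\heta_r-\eta_r|\le2H_r\le\Delta_r/3$, which proves (a).

By (\ref{eq:pairs}), $H_r$ takes at most two values, and for each of them $c_r$ takes at most two values. Thus $(c_r,H_r)$ lies in a non-random set of at most four pairs. Each such pair satisfies the hypotheses of Theorem \ref{thm:single}. Indeed $(c-3H,c+3H]\subset(\eta_{r-1},\eta_{r+1}]$, and the lower bound on $H$ follows from (C3). Finally, $H/288>\Delta_r/5000$, and both $\rho(\bd_r,\cdot,\gamma)$ and $\bmix$ are non-increasing. A union bound over the four pairs proves (b), and proves (c) when $C_0\ge17C_1$. \hfill$\square$

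\subsection{Proof of Theorem \ref{thm:det}}

Let $M=\lfloor T/\Delta\rfloor-2\ge T/(4\Delta)$ and $a_m=\sqrt\Delta\,d_m$. For $l=1,\ldots,M$, let $e_l\in\mathbb R^T$ be the indicator of $(l\Delta,(l+1)\Delta]$ divided by $\sqrt\Delta$. Draw independently a uniform index $l_*$, a uniform permutation $\varpi$ of the series, and one vector $\zeta\sim\cN(0,I_T)$. Let $X$ be the panel with rows $X_j=a_{\varpi(j)}e_{l_*}+\zeta$. Given $(l_*,\varpi)$, this is one of the alternatives in the statement.

The measure $\pr(X_j\in\cdot\,,\ \langle\zeta,e_{l_*}\rangle\le1)$ has density
\[
\Lambda(y)=\frac1{nM}\sum_{m=1}^n\sum_{l=1}^M\exp\big(a_m\langle y,e_l\rangle-a_m^2/2\big)\,\bbI\big(\langle y,e_l\rangle\le a_m+1\big)
\]
with respect to $\cN(0,I_T)$. Let $\mathcal A=\{\langle\zeta,e_{l_*}\rangle\le1,\ \Lambda(\zeta)\le8\}$. Since $\E\Lambda(\zeta)\le1$, we have $\pr(\mathcal A^c)\le0.16+1/8<0.3$.

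The terms of $\Lambda(X_j)$ with $l\ne l_*$ equal those of $\Lambda(\zeta)$. Each summand with $l=l_*$ is at most $\exp(a_m^2/2+a_m)\le\exp(a_m^2+1/2)$. By (\ref{eq:undet}), $e^{a_m^2}\le\{4enM/(m\alpha)\}^{1/2}$. Using $\sum_{m\le n}m^{-1/2}\le2\sqrt n$, we find that on $\mathcal A$, for every $j$,
\[
\Lambda(X_j)\le8+\frac{4e}{\sqrt{M\alpha}}\le\frac{19}{\sqrt\alpha}=:B .
\]
The measure $\pr(X_j\in\cdot\,,\mathcal A)$ therefore has density at most $\Lambda\,\bbI(\Lambda\le B)\le B$. By Lemma \ref{lem:ext}, some $P_0\in\cG$ satisfies $P_0\ge B^{-1}\pr(X\in\cdot\,,\mathcal A)$. The test rejects with probability at most $\alpha$ under $P_0$, so
\[
\pr(\mbox{the test rejects at }X)\le\pr(\mathcal A^c)+B\alpha\le0.3+19\sqrt\alpha .
\]
The same bound holds conditionally on some value of $(l_*,\varpi)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:loc}}

We first work on one block of $3\Delta$ time points. For $b\in\{0,1\}$, let $\mu_{k,b}\in\mathbb R^{3\Delta}$ be $d_k$ times the indicator of $(\Delta,2\Delta+bh]$. The plan is to couple the series so that, with probability greater than $2\gamma$, every informative series has a twin that points to the other value of $b$.

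\paragraph{Informative series.}
Put $u_0=\log(1/\gamma)$ and $K_m=K_m(2\Delta)$. By assumption, $hd_m^2\le(u_0+K_m)/4$ for all $m$. Let $1,\ldots,q$ be the indices with $hd_m^2>u_0/2$, where $q=0$ is allowed. For $m\le q$ we have $K_m>u_0$, and so $hd_m^2\le K_m/2$. Let $s_m$ attain the maximum in $K_m$, so that
\[
\log(s_m/m)=K_m+2\Delta(d_m-d_{s_m})^2 .
\]
Then $s_m\ge4m$. For $m\le q$, $m<k\le s_m$ and $b,b'\in\{0,1\}$,
\begin{equation}
\label{eq:dist}
\|\mu_{m,b'}-\mu_{k,b}\|^2\le\Delta(d_m-d_k)^2+hd_m^2\le\tfrac12\log(s_m/m).
\end{equation}

\paragraph{A random allocation.}
Given $b$, we fill $n$ slots with vectors $\nu_1,\ldots,\nu_n$. For $m=1,\ldots,q$ in turn, do the following.
\begin{itemize}
\item If slot $m$ is empty, put $\mu_{m,b}$ in it.
\item Put the remaining one or two of $\mu_{m,0},\mu_{m,1}$ in distinct slots, chosen uniformly from the empty slots in $(m,s_m]$.
\end{itemize}
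At the end, put $\mu_{k,0}$ in every slot $k$ that is still empty. All such $k$ exceed $q$.

Before step $m$, exactly $2(m-1)$ slots are filled, and they include $1,\ldots,m-1$. So $(m,s_m]$ contains at least $s_m-2m\ge s_m/2\ge2$ empty slots. The allocation is therefore well defined, and a given slot in $(m,s_m]$ is filled at step $m$ with probability at most $4/s_m$. If slot $k$ is not filled at a step $m<k$, then either $\nu_k=\mu_{k,b}$, or $k>q$ and $\|\nu_k-\mu_{k,b}\|^2\le hd_k^2\le u_0/2$. With (\ref{eq:dist}), this gives
\begin{equation}
\label{eq:load}
\E\exp\big(\|\nu_k-\mu_{k,b}\|^2\big)\le\gamma^{-1/2}+\sum_{m\le q:\ m<k\le s_m}\frac4{\sqrt{ms_m}}\le\gamma^{-1/2}+\frac4{\sqrt k}\sum_{m<k}\frac1{\sqrt m}\le\gamma^{-1/2}+8 .
\end{equation}
The multiset $\{\nu_1,\ldots,\nu_n\}$ consists of $\mu_{m,0}$ and $\mu_{m,1}$ for $m\le q$, together with $\mu_{k,0}$ for the slots left empty after step $q$. The law of this set of slots does not involve $b$. Hence the law of the multiset is the same for $b=0$ and $b=1$.

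\paragraph{The noise law.}
All the $\mu_{k,b}$ lie in one two-dimensional subspace. Let $\zeta$ be independent of the allocation and standard normal, conditioned on its projection onto this subspace having norm at most one. The conditioning event has probability $p_0=1-e^{-1/2}$. For fixed $\nu$ and $\mu$ in the subspace, the density of $\nu+\zeta$ with respect to $\cN(\mu,I)$ is at most
\[
p_0^{-1}\exp\big(\|\nu-\mu\|+\|\nu-\mu\|^2/2\big)\le5\exp\big(\|\nu-\mu\|^2\big).
\]
Let $Q_b$ be the law of the panel with rows $\nu_k+\zeta$, and let $p=\{5(\gamma^{-1/2}+8)\}^{-1}$. Since $\gamma\le1/250$, we have $p>2\gamma$. By (\ref{eq:load}), the $k$th marginal of $pQ_b$ is at most $\cN(\mu_{k,b},I)$. Lemma \ref{lem:ext} gives a probability measure $Q_b'$ such that
\[
P_b=pQ_b+(1-p)Q_b'
\]
has $k$th marginal exactly $\cN(\mu_{k,b},I)$ for every $k$. After a uniform random permutation of the rows, $Q_0$ and $Q_1$ become the same law.

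\paragraph{Conclusion.}
Concatenate $M$ independent blocks. In block $i$, draw a uniform bit $b_i$, sample from $P_{b_i}$, and permute the rows uniformly at random. Fill the remaining time points, of which there are at least $\Delta$, with independent standard normal variables. Given the bits and the permutations, the noise law belongs to $\cG$ and the signal is as in the statement, with $\eta_{2i}=(3i-1)\Delta+b_ih$.

Let $\mathcal B$ be the set of blocks in which the component $Q_{b_i}$ was used. Its size is binomial with parameters $M$ and $p$. Given $\mathcal B$, the bits $(b_i)_{i\in\mathcal B}$ are uniform and independent of the data. An estimate at distance less than $h/2$ from $\eta_{2i}$ determines $b_i$. Therefore
\[
\pr\Big(\max_{i\le M}|\heta_{2i}-\eta_{2i}|<h/2\Big)\le\E\,2^{-|\mathcal B|}=(1-p/2)^M<(1-\gamma)^M .
\]
The same bound holds conditionally on some value of the bits and the permutations. \hfill$\square$

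\subsection{Proof of Corollary \ref{cor:minimax}}

Part (a) follows from Theorem \ref{thm:main}(b) with $\sigma=4$ and $\kappa=0$, on bounding $B_m$ by the second term in its definition.

For (b), put $L=\log(n/m)$ and $u_0=\log(1/\gamma)$. We may assume that $C_2\ge1$, so that $\Delta d^2\ge L+u_0$ and $\epsilon\le\Delta$. It suffices to find a profile with $d_m=d$ and $\rho_*(\bd,\Delta,\gamma)\ge\epsilon/8$. Theorem \ref{thm:loc} with $M=1$ and $h=\lfloor\epsilon/32\rfloor\ge\epsilon/64$ then gives the claim.

If $m=n$, take all jumps equal to $d$. Otherwise take
\[
d_k=d\min\{1,\ \log(n/k)/L\},\qquad k=1,\ldots,n .
\]
This profile satisfies $d_k-d_{k'}\le(d/L)\log(k'/k)$ for $k\le k'$. Let $t_0=L^2/(4\Delta d^2)$, and note that $t_0\le L$. For $k<n$ put $t=\min\{t_0,\log(n/k)\}$. The index $k'=\lfloor ke^t\rfloor$ lies in $[k,n]$ and is at least $ke^t/2$, so
\[
K_k(2\Delta)\ge t-\log2-2\Delta d^2t^2/L^2\ge t/2-\log2 .
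\]
Also $d_k^2\le d^2\min\{1,\log(n/k)/L\}\le d^2t/t_0\le d^2$. Since $u_0\ge2\log2$,
\[
\frac{u_0+K_k(2\Delta)}{d_k^2}\ge\frac{u_0+t}{2d_k^2}\ge\frac{u_0+t_0}{2d^2}\ge\frac\epsilon8 .
\]
As $d_n=0$, this covers every index in the definition of $\rho_*$. \hfill$\square$

\end{document}
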